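# Order Barriers for Univariate Linearizing Methods for Sum of Linear Ratios Problem with Coefficients

Claude

*Autonomous unpublished manuscript*

Jiao and Chen relax a linear ratio by writing it as $\exp(\ln t-\ln s)$ and relaxing each univariate function separately. We study how much can be gained from more functions, more levels, and other functions, all chosen for the current box. The test case is a sum of $p$ ratios of independent variables on $[1,1+h]^{2p}$, with the number of functions fixed as $h\to0$. We measure how far the relaxation falls below the Zamora–Grossmann underestimator. For the original method this shortfall has order 2 in $h$. With exp and ln alone, every order below 4 can be reached, and no order above 4. With $m\ge5p$ arbitrary univariate functions, the best order lies between $m/(11p)$ and $6m/p$, and the shortfall is never zero. The construction for this last case uses piecewise linear functions whose number of pieces grows as the box shrinks. Measured against the convex envelope instead, the order cannot exceed 2 for any fixed $m$.

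## 1. Introduction

Our subject is the relaxation of the sum of linear ratios problem with coefficients,

$$
(\mathrm{SLRC}):\qquad \min_{x\in D}\ H(x)=\sum_{j=1}^p\delta_j\frac{t_j(x)}{s_j(x)}. \tag{1}
$$

Here $D$ is a polytope, the $\delta_j$ are real, and the affine functions $t_j,s_j$ are positive on the boxes considered.

Jiao and Chen [1] bound (1) on a box by writing each ratio as $\exp(\ln t_j-\ln s_j)$ and replacing the three univariate functions by tangents and chords. They prove that the error vanishes as the box shrinks. The method needs convexification in one variable only, and its formula is one of infinitely many. One may add levels, shift and rescale arguments, share functions between ratios, or use other functions. We ask how far these changes can improve it.

The natural benchmarks come from bivariate convexification. Zamora and Grossmann [2] gave a convex underestimator of $t/s$ on a rectangle, which is used in the solver SCIP [3]. Tawarmalani and Sahinidis [4] obtained the convex envelope, and He et al. [5] developed further fractional hulls. Relaxing a formula one operation at a time goes back to McCormick [6]. Bompadre and Mitsos [7] studied the convergence order of such relaxations. The distance from a nonconvex function to its own envelope is generally of second order, so we measure the *additional* error that a decomposition causes.

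Several limitations of restricted decompositions are known. Bärmann et al. [8] showed that particular univariate reformulations of a product have weaker relaxations than the bivariate formulation. Baader et al. [9] proved that no ReLU network for $\max\{x_1,x_2\}$ has a single-neuron relaxation with exact bounds on all boxes. Ben-Tal and Nemirovski [10] determined, up to constants, how many linear inequalities are needed to approximate the second-order cone. These results do not cover arbitrary univariate functions, one of which can carry infinitely many inequalities. The obstructions of Fawzi [11] and Saunderson [12] to lifts by small cones do not apply either, because the benchmark for one ratio is itself a single three-dimensional cone. To our knowledge, the attainable orders have not been determined before.

The purpose of this paper is to determine them for

$$
H=\sum_{j=1}^p\frac{t_j}{s_j}\quad\text{on}\quad X_h=[1,1+h]^{2p},\qquad 0<h\le1, \tag{2}
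$$

where $t_j,s_j$ are the coordinates. The number of functions is fixed as $h\to0$, and everything else may depend on $h$.

| Functions allowed | Benchmark | Supremum of attainable orders |
|---|---|---|
| The formula of [1] | Zamora–Grossmann | $2$ |
| Any fixed number of exp and ln | Zamora–Grossmann | $4$ |
| $m\ge5p$ arbitrary functions | Zamora–Grossmann | between $m/(11p)$ and $6m/p$ |
| $m\ge3p$ arbitrary functions | Convex envelope | $2$ |

Section 2 defines the methods and constructs those of high order, for arbitrary coefficients. Section 3 proves the lower bounds. Section 4 gives the examples of orders 2 and nearly 4. Section 5 treats the convex envelope and other extensions, and Section 6 concludes.

## 2. Multilevel Linearizing Method

A *scheme of size $m$* for $H$ on a box $X$ is a sequence of steps

$$
z_k=\varphi_k\big(u_k(x,z_1,\dots,z_{k-1})\big),\qquad k=1,\dots,m, \tag{3}
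$$

together with an affine function $v$ such that $v(x,z(x))=H(x)$ on $X$. The $u_k$ are affine, and the $\varphi_k$ are arbitrary univariate functions. We call $(x,z(x))$, $x\in X$, the *true points*. Let $C_k\subseteq\mathbb R^2$ be the convex hull of the values of $(u_k,z_k)$ at true points, and put

$$
\begin{aligned}
\Omega&=\{(x,z): x\in X,\ (u_k(x,z),z_k)\in C_k,\ k=1,\dots,m\},\\
R(x)&=\inf\{v(x,z):(x,z)\in\Omega\}.
\end{aligned} \tag{4}
$$

Then $R$ is a convex underestimator of $H$. Replacing the $C_k$ by tangents and chords can only decrease it. We use two facts repeatedly.

* If $\varphi_k$ is convex, then $z_k\ge\varphi_k(u_k)$ on $\Omega$.
* If an affine form $u$ is nonnegative at all true points, then appending the step $z=\exp(u)$ enforces $u\ge0$ on $\Omega$. We call such a step a *cut*.

Let $[t_j^l,t_j^u]$ and $[s_j^l,s_j^u]$ be the ranges of $t_j$ and $s_j$ on $X$. Following [2], define

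$$
r_j=\frac{t_j+\sqrt{t_j^lt_j^u}}{\sqrt{t_j^l}+\sqrt{t_j^u}},\qquad
O_j=\frac{\min\{s_j^ut_j-t_j^ls_j+t_j^ls_j^l,\ s_j^lt_j-t_j^us_j+t_j^us_j^u\}}{s_j^ls_j^u}.
$$

The function $r_j$ is the chord of $\sqrt{t_j}$, and $r_j^2/s_j\le t_j/s_j\le O_j$. The benchmark and the *shortfall* of a scheme are

$$
Z=\sum_{\delta_j>0}\delta_j\frac{r_j^2}{s_j}+\sum_{\delta_j<0}\delta_jO_j,
\qquad \Delta=\sup_{x\in X}\,\big(Z(x)-R(x)\big). \tag{5}
$$

A family of schemes for (2) *has order $\kappa$* if $\Delta=O(h^\kappa)$ as $h\to0$.

Our construction folds a parabola repeatedly. Folding in two is the device of [10] and of Yarotsky's approximation of the square [13]. The new point is that, when $s$ has relative range $h$, a fold into about $1/h$ parts costs only a constant number of steps.

For an integer $K\ge2$, let

$$
q(u)=\max_{0\le i\le K-1}\{(2i+1)u-i(i+1)\}.
$$

On $[0,K]$ this is the piecewise linear interpolant of $u^2$ at the integers.

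**Lemma 1.** *Suppose that $Kh\le1/2$ and that the affine function $s$ satisfies $1\le s\le1+h$ on $X$. Let $U$ be an affine form in the variables of a scheme. Five further steps produce an affine form $\Phi[U]$ that equals $s\,q(U/s)$ at true points and is at least $s\,q(U/s)$ on $\Omega$.*

*Proof.* Put $l_i=(2i+1)U-i(i+1)s$ and $c_i=i+1/2$. Then $s\,q(U/s)=\max_il_i$ and $l_{i+1}-l_{i-1}=4(U-c_is)$. For $\tau\in\{0,1\}$, it follows that

$$
\max_{i\equiv\tau\ (2)}l_i=l_\tau+4\sum_{i\in I_\tau}(U-c_is)_+,
\qquad I_\tau=\{1\le i\le K-2:\ i\not\equiv\tau\ (2)\}. \tag{6}
$$

Let $V=U-K(s-1)$, so that $0\le U-V\le1/2$. For every $c$,

$$
U-cs=(1-c/K)(U-c)+(c/K)(V-c).
$$

Hence

$$
G_\tau=l_\tau+4\sum_{i\in I_\tau}(1-c_i/K)(U-c_i)_++4\sum_{i\in I_\tau}(c_i/K)(V-c_i)_+ \tag{7}
$$

is at least (6), with equality unless $V<c_i<U$ for some $i\in I_\tau$. Such an $i$ is unique, and then $G_\tau=l_{i-1}+4(1-c_i/K)(U-c_i)$. Since $l_i-l_{i-1}=2(U-c_is)+s$, we get

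$$
l_i-G_\tau=s-2(1-c_i/K)(U-c_i)-2(c_i/K)(c_i-V)\ge s-2(U-V)\ge0.
$$

Thus any excess in one parity is covered by a plane of the other parity, and $\max\{G_0,G_1\}=\max_il_i$.

The two sums in (7) are convex univariate functions of $U$ and of $V$. So $G_0$ and $G_1$ take four steps, and $\Phi[U]=(G_0+G_1+|G_0-G_1|)/2$ takes a fifth. On $\Omega$, the forms representing $G_0,G_1$ are at least the values (7), and $\Phi[U]$ is at least their maximum. ∎

**Theorem 2.** *Let $0<h\le1/6$. Suppose that $t_j,s_j$ are positive on $X$, with $t_j^u\le(1+h)t_j^l$ and $s_j^u\le(1+h)s_j^l$ for all $j$. For all real coefficients and every integer $L\ge0$, there is a scheme of size at most $p(16L+5)$ with*

$$
\Delta\le(3h)^{2L+2}\sum_{\delta_j>0}\delta_j\,t_j^l/s_j^l. \tag{8}
$$

*Proof.* Compute each ratio in three steps, as in [1]. If $\delta_j<0$, two cuts enforce the bound $O_j$.

Now let $\delta_j>0$, drop the index, and scale so that $t^l=s^l=1$. Then $|r/s-1|\le h$. The affine function $A_0=(r-(1-h)s)/(2h)$ therefore lies in $[0,s]$, and

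$$
r^2/s=(1-h)^2s+4h(1-h)A_0+4h^2A_0^2/s. \tag{9}
$$

Take $K=\lfloor1/(2h)\rfloor\ge1/(3h)$.

Firstly, for $\alpha,\beta\in[0,K]$ we have the following case of Young's inequality:

$$
(\alpha+\beta)^2\le(\beta-\alpha)^2+2\big[q(\alpha)+q(\beta)-(\beta-\alpha)\big]. \tag{10}
$$

Indeed, on each unit square the right side minus the left side is affine in each variable separately. At integer points it equals $2(\beta-\alpha)(\beta-\alpha-1)\ge0$. This also shows that equality holds along the staircase $(0,0),(0,1),(1,1),(1,2),\dots$, that is, whenever $\beta-\alpha=\operatorname{dist}(\alpha+\beta,2\mathbb Z)$.

Secondly, for $0\le i<L$ define

$$
A_{i+1}=s\operatorname{dist}(KA_i/s,2\mathbb Z),\qquad
U_i=\frac{KA_i-A_{i+1}}2,\qquad W_i=\frac{KA_i+A_{i+1}}2.
$$

Spend one step on $\ln r$. The quotient $A_{i+1}/s$ is a univariate function of $\ln r-\ln s$, and its product with $s$ is a difference of two squares. So $A_{i+1}$ costs three steps. Add the three cuts $A_{i+1}\ge0$, $A_{i+1}\le s$, and $U_i\ge0$, and the ten steps for $\Phi[U_i]$ and $\Phi[W_i]$.

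On $\Omega$ we now have $0\le U_i\le W_i\le Ks$. Applying (10) to $(U_i/s,W_i/s)$ and using Lemma 1 gives

$$
K^2A_i^2/s\le A_{i+1}^2/s+2\big(\Phi[U_i]+\Phi[W_i]-A_{i+1}\big),
$$

with equality at true points. Define the affine form

$$
\Gamma=\sum_{i=0}^{L-1}2K^{-2i-2}\big(\Phi[U_i]+\Phi[W_i]-A_{i+1}\big).
$$

Then $A_0^2/s\le\Gamma+K^{-2L}A_L^2/s$ on $\Omega$, again with equality at true points. In particular, $\Gamma\le A_0^2/s$ at true points. By (9), the variable $z$ representing $t/s$ admits the cut

$$
z\ge(1-h)^2s+4h(1-h)A_0+4h^2\Gamma.
$$

On $\Omega$ this yields $z\ge r^2/s-4h^2K^{-2L}s\ge r^2/s-(3h)^{2L+2}$. We have used $16L+5$ steps for this ratio. Undoing the scaling and summing proves (8). ∎

## 3. Lower Bounds and Optimal Orders

In this section all schemes are for (2), and they may mix the variables of different ratios freely. Put

$$
\nu=m+p,\qquad\rho=\sqrt{1+h},\qquad w=\rho-1\ge0.4h.
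$$

The set $\Omega$ is defined by $\nu$ planar convex constraints: one for each step and one for each pair $(t_j,s_j)$. Denote the corresponding affine maps to the plane by $\pi_1,\dots,\pi_\nu$. The norm $\|\cdot\|$ is Euclidean.

The graph of $Z$ is ruled by segments whose directions vary continuously. The next lemma limits how well planar constraints can follow such a family.

**Lemma 3.** *Let $\varepsilon>0$ and $0<\omega\le1$. Suppose that for each $a\in[0,1]^p$ there are true points $P_a,Q_a$ and an affine function $g_a$ with $g_a\ge-\varepsilon$ on $\Omega$. Suppose also that, for all $a,b$,*

$$
g_a(P_b)\ge0,\qquad g_a(Q_b)\le\|a-b\|^2,\qquad g_a(Q_b)-g_a(P_b)\ge\omega\|a-b\|^2. \tag{11}
$$

*Then $\varepsilon\ge\big(\omega/(136\nu^2)\big)^{4m/p+8}$.*

*Proof.* Set

$$
J=\lceil16\nu/\omega\rceil,\qquad B=8\nu J\le136\nu^2/\omega,\qquad
d_0=\tfrac12B^{-\nu/p},\qquad\eta=3J\sqrt{p\varepsilon}.
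$$

It suffices to show that $\eta\ge\omega d_0^2/(4\nu)$, since this gives

$$
\sqrt\varepsilon\ge B^{-2\nu/p}/(3\sqrt p\,J^2)\ge B^{-2\nu/p-2}.
$$

Suppose instead that $\eta<\omega d_0^2/(4\nu)$. In particular, $\varepsilon\le d_0^2$.

Let $\Theta=\{1/N,2/N,\dots,1\}^p$, where $N\ge1/d_0$ is an integer. A subset of diameter $d$ has at most $(Nd+1)^p$ points. Hence every subset with at least $B^{-\nu}|\Theta|$ points has diameter at least $d_0$.

Firstly, we factor the slacks, in the manner of Yannakakis [14]. Let $S_{k,b}$ be the segment from $\pi_kP_b$ to $\pi_kQ_b$. Replacing the $k$th planar set by the convex hull of the $S_{k,b}$, $b\in\Theta$, gives a nonempty polyhedron inside $\Omega$. By Farkas' lemma,

$$
g_a+\varepsilon=\sum_{k=1}^\nu\ell_{k,a}\circ\pi_k,
$$

where each $\ell_{k,a}$ is affine and nonnegative on all the $S_{k,b}$. Write $D_k(a,b)=\ell_{k,a}(\pi_kQ_b)-\ell_{k,a}(\pi_kP_b)$. By (11),

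$$
0\le\ell_{k,a}\le\|a-b\|^2+\varepsilon\ \text{ on }S_{k,b},\qquad
\sum_kD_k(a,b)\ge\omega\|a-b\|^2. \tag{12}
$$

Call $k$ *idle* on a subset of $\Theta$ if $D_k(a,b)\le\eta$ for all $a,b$ in that subset. We prove the following claim.

> If $\Theta'\subseteq\Theta$ has diameter $d\ge d_0$, then some index that is not idle on $\Theta'$ is idle on a subset of $\Theta'$ with at least $|\Theta'|/B$ points.

Idleness passes to subsets. So $\nu$ applications of the claim give a set of at least $B^{-\nu}|\Theta|$ points on which every index is idle. One more application is then a contradiction.

Secondly, we find many segments that cross a common strip. One of the two endpoints of a diameter of $\Theta'$, say $a^*$, has distance at least $d/2$ from at least half of $\Theta'$. By (12), there is an index $k$ such that

$$
D_k(a^*,b)\ge\omega d^2/(4\nu)>\eta \tag{13}
$$

for at least $|\Theta'|/(2\nu)$ points $b\in\Theta'$. This $k$ is not idle on $\Theta'$.

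On the segments $S_{k,b}$, $b\in\Theta'$, the function $\ell_{k,a^*}$ takes values in $[0,2d^2]$. Divide this interval into $J$ equal parts, each of length at most $\omega d^2/(8\nu)$. The image of each segment satisfying (13) contains a whole part. Keep the points $b$ whose images contain the most frequent part. This loses a factor of at most $J$.

Choose affine coordinates $(\xi,\zeta)$ in the plane such that $\xi$ is an affine function of $\ell_{k,a^*}$ and this part becomes $0\le\xi\le1$. Each retained segment lies on a line $\zeta=f_b(\xi)$. Its $\xi$-range contains $[0,1]$ and has length at most $J$.

Thirdly, we make $k$ idle. Let $\lambda_a$ be the coefficient of $\zeta$ in $\ell_{k,a}$. After reversing $\zeta$ if necessary, at least half of the retained points have $\lambda_a\ge0$. Keep these, and let $\Lambda$ be their largest $\lambda_a$. For retained $a,b$, put

$$
F_{ab}(\xi)=\ell_{k,a}(\xi,f_b(\xi))=F_{aa}(\xi)+\lambda_a\big(f_b(\xi)-f_a(\xi)\big).
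$$

On $[0,1]$, (12) gives $0\le F_{ab}\le2d^2$ and $F_{aa}\le\varepsilon$. Applying the first bound at an index attaining $\Lambda$, and then the second bound at $b$, we obtain

$$
\Lambda|f_b-f_a|\le2d^2,\qquad\lambda_b(f_b-f_a)=F_{bb}-F_{ba}\le\varepsilon
\quad\text{on }[0,1]. \tag{14}
$$

Split the points according to whether $\lambda_a\le\Lambda\sqrt\varepsilon/d$, and keep the larger class.

* If this inequality holds on the class, the first part of (14) gives $F_{ab}\le\varepsilon+2d\sqrt\varepsilon$.
* Otherwise $\lambda_a/\lambda_b\le d/\sqrt\varepsilon$ on the class, and the second part gives $F_{ab}\le\varepsilon+d\sqrt\varepsilon$.

In both cases $0\le F_{ab}\le3d\sqrt\varepsilon$ on $[0,1]$. The slope of the affine function $F_{ab}$ is therefore at most $3d\sqrt\varepsilon$ in absolute value. Hence $|D_k(a,b)|\le3Jd\sqrt\varepsilon\le\eta$ on the class. The total loss is at most $2\nu\cdot J\cdot2\cdot2=B$, which proves the claim. ∎

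To apply the lemma, let $\sigma_j(a)=1+wa_j\in[1,\rho]$. Let $P_a$ and $Q_a$ be the true points with $(t_j,s_j)=(1,\sigma_j(a))$ and $(t_j,s_j)=(\rho^2,\rho\sigma_j(a))$, respectively. Put

$$
g_a=\frac1{\rho w^2}\left[v-\sum_j\left(\frac{2r_j}{\sigma_j(a)}-\frac{s_j}{\sigma_j(a)^2}\right)\right]. \tag{15}
$$

Since $r^2/s\ge2r/\sigma-s/\sigma^2$, we have $g_a\ge-\Delta/(\rho w^2)$ on $\Omega$. Also $r_j=1$ at $P_b$ and $r_j=\rho$ at $Q_b$, so

$$
g_a(Q_b)=\rho\,g_a(P_b)=\sum_j\frac{(a_j-b_j)^2}{\sigma_j(b)\sigma_j(a)^2}.
$$

As $w/\rho^4\ge h/10$, condition (11) holds with $\omega=h/10$.

**Theorem 4.** *Every scheme of size $m$ for (2) satisfies*

$$
\Delta\ge\frac{h^2}7\left(\frac h{1360(m+p)^2}\right)^{4m/p+8}>0. \tag{16}
$$

*For $m\ge5p$, the supremum of the orders attainable with size at most $m$ lies between $m/(11p)$ and $6m/p$.*

*Proof.* We have $\Delta\ge0$, because $Z=H$ at the corner $(1,\dots,1)$. Apply Lemma 3 to (15) with any $\varepsilon>\Delta/(\rho w^2)$, and use $\rho w^2\ge h^2/7$. This gives (16). For $m\ge5p$, the order is therefore at most $4m/p+10\le6m/p$.

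Theorem 2 with $L=\lfloor(m/p-5)/16\rfloor$ gives the order

$$
2L+2\ge\max\{2,\ (m/p-5)/8\}\ge m/(11p).\qquad∎
$$

The bracket in (15) represents $H$ plus an affine term, which is again an objective of type (1). Its minimum on $X_h$ is zero, and $Z$ certifies this exactly. Thus (16) also bounds the worst loss in the branch and bound lower bound, when the scheme for $H$ is chosen before the affine term.

The functions in Lemma 1 change with $h$. If only the two functions of [1] are allowed, the order stops growing.

**Theorem 5.** *Fix $m$, $p$, and $\gamma>0$. For all sufficiently small $h$, every scheme of size $m$ for (2) in which each $\varphi_k$ is exp or ln has $\Delta>h^{4+\gamma}$.*

*Proof.* Suppose that $\Delta\le h^{4+\gamma}$, and let $\varepsilon=7h^{2+\gamma}\le1$. The functions (15) satisfy $g_a>-\varepsilon$ on $\Omega$.

Firstly, we decompose $g_a+\varepsilon$. By continuity, each $u_k$ ranges over a compact interval at true points. So $C_k$ is a point or the region between an arc and its chord. Hence $\Omega$ is a decreasing intersection of polytopes, obtained by using more and more tangents of the arcs. By compactness, $g_a+\varepsilon\ge0$ on one of these polytopes.

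Farkas' lemma now writes $g_a+\varepsilon$ as a nonnegative constant plus at most $4\nu$ terms $F_{i,a}$. For fixed $i$, the term is either a nonnegative multiple of the slack of one fixed linear inequality, or a nonnegative combination of tangent slacks of one fixed step.

Secondly, write $F=F_{i,a}(P_b)$ and $F'=F_{i,a}(Q_b)$. We claim that there is a function $E_i(a,b)=\alpha_1(a)\beta_1(b)+\alpha_2(a)\beta_2(b)$, with nonnegative factors, such that

$$
(F-F')^2\le C\,E_i\,(F+F'),\qquad E_i\le C(F+F'), \tag{17}
$$

where $C$ is an absolute constant. For a fixed linear inequality, take $E_i=F+F'$.

At true points, a tangent slack is a positive multiple of $T(\theta-c)$, where $T(y)=e^y-1-y$ and $c$ is a constant. Here $\theta=u_k$ for exp and $\theta=\ln u_k$ for ln. Let $y,y'$ be the values of $\theta-c$ at $P_b,Q_b$. The number $\mu=|y-y'|$ does not depend on $c$. Define

$$
E=\begin{cases}\mu^2(1+e^y+e^{y'}),&\mu\le1,\\ \mu+e^y+e^{y'},&\mu>1.\end{cases}
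$$

This has the form $\beta_1(b)+e^{-c}\beta_2(b)$. Up to absolute constant factors, $T(y)$ equals $y^2$ for $|y|\le3$ and equals $|y|+e^y$ for $|y|\ge1/2$. There are three cases.

* If $\mu>1$, then $T(y)+T(y')\gtrsim1+|y|+|y'|+e^y+e^{y'}\ge E$, and $|T(y)-T(y')|\le E$.
* If $\mu\le1$ and $|y|\le2$, then $E\asymp\mu^2\lesssim y^2+y'^2\asymp T(y)+T(y')$, and $|T(y)-T(y')|\lesssim\mu(|y|+|y'|)$.
* If $\mu\le1$ and $|y|>2$, then $T(y)\gtrsim1+e^y+e^{y'}\ge E$, and $|T(y)-T(y')|\le\mu(1+e^y+e^{y'})$.

Each case gives (17) for one tangent. By the Cauchy–Schwarz inequality, (17) passes to nonnegative combinations of tangents, with $E_i$ the same combination of the functions $E$. This proves the claim.

Thirdly, we partition a grid. Put $I=\lceil\log_2((p+1)/\varepsilon)\rceil$, $N=(I+1)^{8\nu}+1$, and $\Theta=\{1/N,\dots,1\}^p$. By (11) and (17), each of the at most $8\nu$ products satisfies

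$$
\alpha(a)\beta(b)\le2C(p+1),\qquad\alpha(b)\beta(b)\le2C\varepsilon.
$$

Let $\alpha^*=\max_\Theta\alpha$. Split $\Theta$ into the classes $2^{-l}\alpha^*<\alpha\le2^{1-l}\alpha^*$, $l=1,\dots,I$, and the class $\alpha\le2^{-I}\alpha^*$. Within each class, $\alpha(a)\beta(b)\le4C\varepsilon$.

Since $|\Theta|\ge N$, two distinct points $a,b$ lie in the same class for every product. For this pair, every $E_i(a,b)$ is at most $8C\varepsilon$. Then (11) and (17) give

$$
\frac h{10N^2}\le g_a(Q_b)-g_a(P_b)\le16\nu C\sqrt{(p+1)\varepsilon}.
$$

The right side is $O(h^{1+\gamma/2})$, while $N$ is bounded by a fixed power of $\log(1/h)$. This is impossible for small $h$. ∎

## 4. Examples

Both examples concern (2). They treat the ratios separately, so we drop the index $j$.

**Example 1 (the method of [1]).** For the three-step scheme $\exp(\ln t-\ln s)$, formula (4) gives $R=(1+h)^{(t-1)/h}/s$. At the center $t=s=1+h/2$,

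$$
H-Z=Z-R=\frac{(\rho-1)^2}{4s}\sim\frac{h^2}{16}.
$$

The center lies on a segment from $(1,\sigma)$ to $(\rho^2,\rho\sigma)$ with $\sigma\in[1,\rho]$. Along this segment $Z$ is affine, and it agrees with $H$ at both ends. So $Z$ equals the convex envelope there, and exactly half of the error at the center is due to the decomposition.

The affine underestimator of [1] lies below $R$. Its error is $O(h^2)$ by the formulas in the proof of Theorem 1 of [1]. Its order is therefore exactly 2.

**Example 2 (order $4-\gamma$ with exp and ln).** Fix $0<\gamma<1$ and an integer $k\ge4/\gamma$. We construct a scheme with at most $10k+4$ steps per ratio.

The function $S(u)=\ln(1+e^u)$ takes two steps. Add the steps $e^{-S}$ and $e^{u-S}$, and the cut that their sum is at most 1. After these five steps, the variable representing $S$ is at least $\ln(1+e^u)$ on $\Omega$.

Let $\mathbf j(c)=(S''(-c),\dots,S^{(k+1)}(-c))\in\mathbb R^k$. Then $\int_{\mathbb R}\mathbf j(c)\,dc=\mathbf e_1$, the first unit vector. This vector is interior to the convex cone generated by the $\mathbf j(c)$. Otherwise some nonzero linear functional would be nonnegative on all $\mathbf j(c)$ and nonpositive at $\mathbf e_1$, and so would vanish on all $\mathbf j(c)$. But $S'',\dots,S^{(k+1)}$ are linearly independent, because they have poles of different orders at $\pi\sqrt{-1}$.

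Thus the cone contains $6\theta^2(\mathbf e_1+\theta\mathbf e_2)$ for some $\theta>0$. This is the corresponding vector of derivatives of $(1+\theta u)^3$ at 0. By Carathéodory's theorem there are $\lambda_i\ge0$ and $c_i$ such that

$$
\Psi(u):=\text{affine}+\sum_{i=1}^k\lambda_iS(u/\theta-c_i)=(1+u)^3+O(|u|^{k+2})\quad\text{as }u\to0.
$$

Put $\xi=r-s$ and $y=s-1$. Both are at most $h$ in absolute value, and

$$
Z=2r-s+\xi^2/s=2r-s+\xi^2(1-y)+O(h^4).
$$

With $\tau=h^{1-\gamma/2}$, expanding the cubes gives

$$
\begin{aligned}
G&:=\frac{\tau^2}6\big[\Psi(-y+\xi/\tau)+\Psi(-y-\xi/\tau)-2+6y\big]\\
&=\xi^2(1-y)+\tau^2(y^2-y^3/3)+O\big(h^{2+\gamma k/2}\big).
\end{aligned}
$$

Hence $|2r-s+G-Z|\le C_\gamma h^{4-\gamma}$ for small $h$. The variable $z$ representing $t/s$ therefore admits the cut $z\ge2r-s+G-C_\gamma h^{4-\gamma}$. Since all $\lambda_i\ge0$, the form representing $G$ is at least $G(t,s)$ on $\Omega$. We conclude that $\Delta\le2pC_\gamma h^{4-\gamma}$, so the exponent 4 in Theorem 5 is sharp.

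## 5. Some Extensions

Near two corners of the square, the convex envelope of $t/s$ exceeds $Z$. There its rulings meet in a point, and Lemma 3 applies with $\omega$ independent of $h$.

**Theorem 6.** *Let $H^c$ be the convex envelope of $H$ in (2). Every scheme of size $m$ satisfies*

$$
\sup_{X_h}\,(H^c-R)\ge\frac{h^2}7\big(408(m+p)^2\big)^{-4m/p-8}. \tag{18}
$$

*For fixed $m\ge3p$, the best order relative to $H^c$ is therefore exactly 2.*

*Proof.* For $\sigma\in[1,\rho]$, let $M_\sigma(t,s)$ be the affine function with

$$
M_\sigma(1,s)=1-\rho^2(s-1)/\sigma^2,\qquad M_\sigma(\rho^2,s)=\rho^2(2\sigma-s)/\sigma^2.
$$

It exists because the two slopes in $s$ agree. For $s\ge1$, the first expression is at most $2-s\le1/s$. The second is a tangent of $\rho^2/s$. Since $t/s$ is linear in $t$, we have $M_\sigma\le t/s$ on the square. Hence $\sum_jM_{\sigma_j(a)}(t_j,s_j)\le H^c$.

Let every $P_a$ be the true point over $(1,\dots,1)$, and let $Q_a$ be the true point with $(t_j,s_j)=(\rho^2,\sigma_j(a))$. Put

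$$
g_a=\frac1{\rho^2w^2}\Big[v-\sum_jM_{\sigma_j(a)}(t_j,s_j)\Big].
$$

Then $g_a(P_b)=0$ and $g_a(Q_b)=\sum_j(a_j-b_j)^2/(\sigma_j(b)\sigma_j(a)^2)$. As $\rho^3<3$, condition (11) holds with $\omega=1/3$. Also $g_a\ge-\sup(H^c-R)/(\rho^2w^2)$ on $\Omega$, so Lemma 3 gives (18). Example 1 attains order 2. ∎

Theorem 5 remains true if exp and ln are supplemented by a fixed finite list of $C^2$ functions, each restricted to a compact interval on which its second derivative does not vanish. For such a function, the tangent slack at $c$ is comparable to $(u-c)^2$, and its derivative is $O(|u-c|)$. So (17) holds with $E=(u-u')^2$, where $u,u'$ are the arguments at $P_b,Q_b$, and with $C$ depending on the list. The rest of the proof is unchanged.

Finally, the proof of Lemma 3 does not use the sequential form of (3). The bounds (16) and (18) hold for every extended formulation on $X_h$ that consists of $m$ planar convex constraints and any number of linear equations, provided that each point of the graph of $H$ has a lift.

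## 6. Concluding Remarks

On the test problem (2), the linearization of [1] already has the best order that a fixed number of univariate functions can achieve relative to the convex envelope. Relative to the Zamora–Grossmann underestimator it can be improved, to any order below 4 with exp and ln, and to order $\Theta(m/p)$ with functions designed for the box. No finite decomposition closes the gap.

Size here counts functions rather than their linear pieces, so Theorem 2 makes no claim about running time. Three questions remain open:

1. What is the exact constant in $\Theta(m/p)$?
2. Do exp and ln attain order 4 itself?
3. For one ratio and fixed $h\le1/6$, what size is needed for shortfall $\varepsilon\to0$? Our bounds place it between constant multiples of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$.
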